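# Local Steps Turn Update-Norm Layer Selection in Federated SAM into a Sharpening Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-selective Sharpness-Aware Minimization (SAM) saves computation in federated learning by perturbing only a few layers. FedLSAM chooses the $k$ layers that moved most in the previous round. That movement was itself caused by the previous choice, and we ask where this feedback leads. We analyze the unmodified selection rule near the minimizers of locally identifiable ReLU networks, with $\tau$ local steps and perturbation radius $r$. When $\tau r$ is large, the global update is dominated by a drift in the kernel of the Hessian, and the selection confirms itself. At any depth, every proper set of $k$ layers is a trap: from a suitable minimizer it is reselected in every round while the sharpness grows by any prescribed factor. With two layers, the flattest minimizer lies inside a trap, and the sharpness reaches order $(\tau r)^{2/3}$ up to a logarithm. For one hidden unit we prove matching upper and lower bounds of order $(\tau r)^{2/3}$, and show that small $\tau r$ gives nearly optimal flatness.

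## 1 Introduction

In federated learning, clients take several local steps before a server averages their models. SAM (Foret et al., 2021) is used as the local optimizer to steer this average toward flat minima (Qu et al., 2022), at the price of a second backward pass.

FedLSAM (Anonymous, 2027) lowers that price by perturbing only the $k$ layers with the largest global update. Its justification has two steps. The update norm of a layer is taken to reflect its gradient norm. The layers with the largest gradients are then taken to account for most of SAM's penalty.

However, the update is not an independent measurement. Once the training data are fitted, the model moves only because it is perturbed, so the server observes the effect of its own last decision. We therefore ask: *does the update norm find the sharp layers, or the layers that were just perturbed?*

We show that the answer depends on the number of local steps. A SAM step consists of a large bounce across the set of minimizers and a small drift along it. Within a round, the bounces cancel and the drift accumulates. The two motions can rank the layers in opposite orders. For the loss $\frac12(wv-1)^2$ with $w>v>0$, the bounce has direction $(v,w)$ and is larger in the sharp layer $v$. The drift has direction $(w,-v)$ and is larger in the flat layer $w$. Perturbing $w$ increases $w$, which reinforces the choice.

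We prove three results about this loop.

- In ReLU networks of any depth, every proper set of layers can lock in, and locking in increases the sharpness (Theorem 2).
- With two layers, lock-in occurs from the flattest minimizer, whichever layer is perturbed first (Theorem 3). Full SAM and random layer selection both stay at that minimizer.
- With one hidden unit, the long-run sharpness is nearly minimal for small $\tau r$ and is $\Theta((\tau r)^{2/3})$ for large $\tau r$ (Theorem 4).

The first two results allow stochastic gradients, different client distributions and partial participation.

## 2 Related Work

### 2.1 SAM with Selective Perturbation

Mueller et al. (2023) perturb a fixed set of normalization layers and observe that the resulting minima can be sharper than those of SAM. Lee (2024) selects layers by gradient norm in centralized training. Cheng et al. (2026) argue informally that greedy selection explores too little, and prove a gradient-norm guarantee for a bandit alternative. The guarantee for FedLSAM also bounds gradient norms, and its proof does not use how the layers are chosen. To our knowledge, no earlier result describes the joint evolution of the model and an update-driven selection.

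### 2.2 Dynamics near a Manifold of Minimizers

The decomposition of SAM into bouncing and drifting is due to Bartlett et al. (2023) and Wen et al. (2023). The latter is the closest analysis to ours. It shows that single-sample SAM follows the gradient flow of the Hessian trace on the minimizer manifold, and our one-step expansion adapts theirs. Gu et al. (2023) derive slow dynamics for local SGD.

We also use the rescaling symmetry highlighted by Dinh et al. (2017) and the associated balance laws (Du et al., 2018), which Li et al. (2024) study under SAM. A limiting flow alone does not settle our question, because the flow is chosen by individual round increments that vanish in the limit.

## 3 Analysis

### 3.1 Federated Learning with Layer-wise SAM

Consider a fully connected, bias-free ReLU network $h(x;\xi)$ with scalar output and layers $x=(W_1,\dots,W_L)$. For a parameter vector $Y$, we write $Y^l$ for its component in layer $l$ and $Y^S$ for its component in a set of layers $S$.

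The samples are $(\xi_i,y_i)$ for $i\in[n]$. Each client has a distribution $\mathcal D$ on $[n]$, and $\mu$ is the average of these distributions. Define
$$e_i(x)=h(x;\xi_i)-y_i,\qquad g_i=\nabla e_i,\qquad f_i=\tfrac12e_i^2,\qquad F=\sum_i\mu_if_i .$$

In round $t$, the server samples a fixed number of clients uniformly. Each starts at $x_t$ and takes $\tau$ steps with mask $S=S_t$, drawing a fresh $i\sim\mathcal D$ at every step:
$$x^+=x-\eta\nabla f_i\Big(x+r\chi\frac{g_i^S}{\|g_i^S\|}\Big),\qquad \chi=\operatorname{sign}e_i(x). \tag{1}$$
We set $\operatorname{sign}0=1$. The server averages the endpoints to obtain $x_{t+1}$ and selects
$$S_{t+1}=\operatorname{Top-}k_{\,l}\ \|\Delta x_{t+1}^l\|,\qquad \Delta x_{t+1}=x_{t+1}-x_t .$$
This is FedLSAM with squared loss and batch size one. The first mask $S_0$ is an input, and ties are broken arbitrarily.

**Assumption 1 (Realizability).** *All labels are nonzero. Some $x^*$ fits every sample and has no zero weight and no zero pre-activation on the samples.*

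Give each hidden unit $u$ a number $\theta_u$, and put $\theta=0$ on inputs and on the output. Multiplying each weight from $u'$ to $u$ by $e^{\theta_u-\theta_{u'}}$ preserves the network function. Let $\Gamma$ be the orbit of $x^*$ under these rescalings. It is a closed smooth manifold of minimizers, and every $e_i$ is a polynomial near it. Euler's identity gives $\langle x^l,g_i^l\rangle=y_i$ on $\Gamma$, so $g_i^l\ne0$.

**Assumption 2 (Local identifiability).** *For each client, the vectors $g_i(x^*)$ with $i$ in its support span the normal space of $\Gamma$.*

By rescaling, the same then holds on all of $\Gamma$. This is the bias-free analogue of the rank condition of Bona-Pellissier et al. (2022). It does not require the client distributions to be close.

For a probability vector $\nu$, let
$$T_S^\nu=\sum_i\nu_i\|g_i^S\|^2,\qquad V_S^\nu=-\tfrac12\Pi\nabla T_S^\nu ,$$
where $\Pi$ projects onto the tangent space of $\Gamma$. We omit $\nu$ when $\nu=\mu$. Near $\Gamma$, $T_S$ is the trace of the $S$-block of $\nabla^2F$. The *sharpness* is $T=T_{[L]}$, which is within a factor $n$ of the top Hessian eigenvalue on $\Gamma$. The *flattest minimizer* is the minimizer of $T$ on $\Gamma$.

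Put
$$\varepsilon=\eta r,\qquad \lambda=\log(1/\varepsilon),\qquad \delta=\tau\eta r^2 .$$
Round $t$ corresponds to the slow time $s=t\delta$. In this section we take the limit
$$\eta,\ r,\ \eta\lambda\to0,\qquad \tau r/\lambda\to\Lambda\in(0,\infty). \tag{2}$$
A run *starts at* $\bar x\in\Gamma$ if $x_0=\bar x+O(\varepsilon)$. Constants hidden in $\lesssim$ and $\asymp$ do not depend on time or on $\Lambda$.

### 3.2 What the Layer-Selection Criterion Measures

Write $x_t=p_t+\varepsilon z_t$, where $p_t$ is the nearest point of $\Gamma$. Let $\nu_t$ be the empirical distribution of all samples drawn in round $t$. At each point of $\Gamma$, define
$$B_S=\max_i\|g_i^S\|\|g_i\|,\qquad 
\gamma_S=\min_{\mathcal D}\ \min_{z\text{ unit normal}}\ \mathbb E_{i\sim\mathcal D}\,\|g_i^S\|\,|\langle g_i,z\rangle| .$$
Assumption 2 gives $\gamma_S>0$. All proofs are in the Appendix.

**Lemma 1 (Global update).** *Fix $M>0$ and a compact set $\mathcal C\subset\Gamma$. Suppose that $p_t\in\mathcal C$, $\|z_t\|\le M\lambda$ and $S_t=S$. With conditional probability $1-O(\varepsilon^3)$,*
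$$p_{t+1}-p_t=\delta\big(V_S^{\nu_t}(p_t)+o(1)\big),\qquad 
\|z_{t+1}\|\le40\lambda\,\frac{B_S(p_t)^2}{\gamma_S(p_t)}. \tag{3}$$
*The second bound also holds for all client iterates in the second half of the round. The error terms are uniform. Consequently,*
$$\frac{\Delta x_{t+1}}{\varepsilon\lambda}=\Lambda V_S^{\nu_t}(p_t)+\frac{z_{t+1}-z_t}{\lambda}+o(1). \tag{4}$$

**Remark 1 (The update is nearly orthogonal to the gradients).** The bound on the second term of (4) does not grow with $\Lambda$. The first term grows linearly, depends on the previous mask, and is orthogonal to every $g_i(p_t)$. With long rounds, the server therefore ranks layers by a direction of zero curvature.

### 3.3 Lock-in Analysis

Fix any set $S$ of $k$ layers with $1\le k<L$, and put $q=k/(L-k)$. Take a point of $\Gamma$ of least norm. Multiply its layers in $S$ by $R$ and its other layers by $R^{-q}$, and call the result $\bar x_R\in\Gamma$.

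**Theorem 2 (Every selection is a trap).** *Under Assumptions 1–2 there is $R_0$ with the following property. Let $R\ge R_0$ and $s^*>0$, and let $\Lambda$ be sufficiently large in terms of them. Start FedLSAM at $\bar x_R$ with $S_0=S$. With probability tending to one, for all $t\le s^*/\delta$,*
$$S_t=S,\qquad T_S(x_t)\asymp(R^4+t\delta)^{-1/2},\qquad T(x_t)\asymp(R^4+t\delta)^{q/2}.$$
*The implied constants do not depend on $R$ or $s^*$.*

**Remark 2 (Failure of domination).** The selected layers carry a vanishing share of the sharpness as $t\delta$ grows, yet they win every comparison. The domination hypothesis behind Equation (6) of Anonymous (2027) thus becomes less accurate as training continues. The training loss stays $o(1)$, so a stationarity guarantee cannot detect this.

**Remark 3 (Deep chains).** Suppose that every layer is a single weight and $k<L/2$. Then lock-in already holds for $R=1$, which is the flattest minimizer. Indeed, $T_S^\nu$ is proportional to $\sum_{l\in S}W_l^{-2}$ on $\Gamma$. By symmetry, $V_S^\nu$ stays a positive multiple of $x^S-qx^{S^c}$ along the flow. Its largest components lie in $S$ because $q<1$.

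### 3.4 Escape from the Flattest Minimizer

Let $L=2$ and $k=1$, and write $h(x;\xi)=\sum_jv_j\max\{\langle w_j,\xi\rangle,0\}$.

**Theorem 3 (Escape and its size).** *Under Assumptions 1–2, let $\bar x\in\Gamma$ satisfy $\|w_j\|>|v_j|$ for every $j$. If the input dimension is at least two, the flattest minimizer is such a point.*

*There are $c_0,\Lambda_0>0$ such that the following holds for every $\Lambda\ge\Lambda_0$ and either choice of $S_0$. With probability tending to one, FedLSAM started at $\bar x$ satisfies*
$$S_t=\{1\},\qquad T_{\{1\}}(x_t)\asymp(1+t\delta)^{-1/2},\qquad T(x_t)\asymp(1+t\delta)^{1/2}$$
*for all $1\le t\le c_0\Lambda^{4/3}/\delta$. In particular, the sharpness reaches order*
$$\Big(\frac{\tau r}{\log(1/(\eta r))}\Big)^{2/3}.$$

**Remark 4 (The feedback is responsible).** If each mask is drawn uniformly at random, the mean drift is $(k/L)V_{[L]}$, which vanishes at the flattest minimizer. Random selection therefore stays there, as does FedSAM (Lemma 6). At the same perturbation budget, ignoring the update norms gives a model that is flatter by an arbitrarily large factor.

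## 4 A Solvable Case

For a single hidden unit we can remove the logarithm and follow the loop after lock-in ends. Let every client have the loss $\frac12(wv-1)^2$ with $w,v>0$, and let $k=1$. On $\Gamma=\{wv=1\}$ the sharpness is $T=w^2+v^2\ge2$. Replace (2) by
$$r\to0,\qquad \eta/r\to0,\qquad \tau r\to\kappa\in(0,\infty).$$

**Theorem 4 (Two-thirds law).** *Start FedLSAM at $(\bar w,\bar v)\in\Gamma$ with either mask. The paths $s\mapsto x_{\lfloor s/\delta\rfloor}$ have locally uniform subsequential limits. Every such limit $X$ has the following properties.*

1. $\limsup_{s\to\infty}T(X(s))\le2+\kappa^2$.
2. *If $\bar w\ne\bar v$ and $\kappa\ge\kappa_0(\bar w)$, then for all sufficiently large $s$,*
$$(\kappa/7)^{2/3}\le T(X(s))\le(4\kappa)^{2/3}.$$

**Remark 5 (Communication controls flatness).** For FedSAM, the limiting flow does not depend on $\tau$. Under update-norm selection, changing only the communication period moves the outcome from nearly flattest to arbitrarily sharp. In this example the increase is permanent.

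## 5 Conclusion

We analyzed the feedback between FedLSAM's layer selection and the updates that drive it. Local steps cancel the motion across the minimizers and accumulate the motion caused by the current mask. The selection can then lock onto flat layers and sharpen the rest of the network, even from the flattest minimizer.

**Limitations and Future Work.** The results are asymptotic and concern squared loss, batch size one, and data that locally identify the network at each client. The network function is constant on $\Gamma$, so they address the flattening mechanism and make no claim about test accuracy. We ran no experiments, and we do not claim that the reported FedLSAM runs, where $\tau r\le5$, are in the locked regime. The matching upper bound is proved only for one hidden unit. Overparameterized networks, where lock-in could also change the predictor, remain open.

## A Appendix

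Section A.1 proves Lemma 1 and two auxiliary lemmas. Sections A.2–A.4 prove Theorems 2–4.

### A.1 One Round and Many Rounds

The first lemma is a standard drift bound in the style of Hajek (1982).

**Lemma 5 (Drift).** *Let $Y_j$ be an adapted process with increments of size at most $B$. Suppose that its conditional mean increment is at most $-\gamma$ whenever $Y_j\ge D$. With probability at least $1-(\tau+1)\varepsilon^4$,*
$$Y_j\le\max\{D+B,\ Y_0-\gamma j/2\}+4\lambda B^2/\gamma\qquad\text{for all }j\le\tau .$$
*If the hypotheses hold only before a stopping time, the conclusion holds up to that time.*

*Proof.* Fix $j_0$ and consider
$$\exp\Big(\frac{\gamma}{B^2}\big(Y_j-Y_{j_0}+\gamma(j-j_0)/2\big)\Big),\qquad j\ge j_0,$$
stopped when $Y_j<D$ or at the given stopping time. By Hoeffding's lemma it is a supermartingale, so it ever exceeds $e^{4\lambda}$ with probability at most $\varepsilon^4$. Take a union bound over $j_0$. If $Y_j\ge D$, let $j_0$ be the start of the current excursion above $D$. Then either $j_0=0$ or $Y_{j_0}\le D+B$, which gives the bound. ∎

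**Proof of Lemma 1.** Let $\pi$ be the nearest-point projection onto $\Gamma$. Write a client iterate as $x=p+\varepsilon z$ with $p=\pi(x)$. Stop the client if $\|z\|>M'\lambda$, where $M'=M+50\max_{\mathcal C}B_S^2/\gamma_S$.

*One step.* Put $c_i=\|g_i^S\|$. Before stopping, $e_i(x)=O(\varepsilon\lambda)$. At the perturbed point in (1), the residual and its gradient are
$$r\chi c_i+O(r^2+\varepsilon\lambda),\qquad g_i+r\chi\nabla^2e_i\,g_i^S/c_i+O(r^2).$$
Since $\nabla^2e_i\,g_i^S=\frac12\nabla c_i^2$, multiplying them gives
$$x^+-x=-\varepsilon(\chi c_i+o(1))\,g_i(x)-\eta r^2\big(\tfrac12\nabla c_i^2+o(1)\big).$$
Both errors are $O(r+\eta\lambda)$, and the first is a scalar.

We have $D\pi(x)=\Pi+O(\varepsilon\lambda)$, and therefore $D\pi(x)g_i(x)=O(\varepsilon\lambda)$. Also $\varepsilon^2\lambda=o(\eta r^2)$. Expanding $\pi$ yields
$$p^+-p=-\eta r^2\big(\tfrac12\Pi\nabla c_i^2+o(1)\big),\qquad z^+-z=-\chi c_ig_i+o(1). \tag{5}$$
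Thus $p$ moves by $O(\delta)=o(1)$ during the round, and all coefficients in (5) may be evaluated at $p_t$.

*The normal part.* Since $e_i(x)=\varepsilon(\langle g_i,z\rangle+o(\|z\|))$,
$$\chi\langle g_i,z\rangle\ge|\langle g_i,z\rangle|-o(\|z\|). \tag{6}$$
We also use
$$\|z+d\|\le\|z\|+\frac{\langle z,d\rangle}{\|z\|}+\frac{\|d\|^2}{2\|z\|}. \tag{7}$$
The vector $z$ is normal at $p_t$ up to $o(\|z\|)$. By (5)–(7), $\|z\|$ has increments at most $2B_S$, and its mean increment is at most $-\gamma_S/2$ whenever $\|z\|\ge8B_S^2/\gamma_S$.

Apply Lemma 5, noting that $\tau=o(1/\varepsilon)$. With probability $1-O(\varepsilon^3)$, no client stops. Moreover, $\tau/\lambda\to\infty$, so the term containing $Y_0$ is negative in the second half of the round. There $\|z\|\le33\lambda B_S^2/\gamma_S$.

*Averaging.* All client endpoints are within $O(\varepsilon\lambda)$ of $p_t$. Hence $\pi$ commutes with their average up to $O(\varepsilon^2\lambda^2)$, which is both $o(\varepsilon)$ and $o(\delta)$. In particular, $z_{t+1}$ is the average of the clients' final values of $z$, up to $o(1)$. Summing the first equation in (5) completes (3). Equation (4) follows because $\delta/(\varepsilon\lambda)\to\Lambda$. ∎

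**Lemma 6 (Tracking).** *Let $\dot X=V_S(X)$ on $[0,s^*]$, and start a run at $X(0)$. With probability tending to one, (3) holds and $p_t=X(t\delta)+o(1)$ uniformly for $t\le s^*/\delta$, up to the first $t\ge1$ with $S_t\ne S$. For independent uniform masks, the same holds on the whole interval with the field $(k/L)V_{[L]}$.*

*Proof.* Stop on leaving a compact neighborhood of the curve or when Lemma 1 fails. There are $o(1/\varepsilon)$ rounds, so a failure has probability $o(1)$. Round 0 moves $p$ by only $O(\delta)$.

The field $V_S^\nu$ is linear in $\nu$, and $\nu_t$ has conditional mean $\mu$. Thus $\delta\sum_t(V_S^{\nu_t}-V_S)(p_t)$ is a martingale with second moment $O(\delta)$. Doob's inequality makes it uniformly $o(1)$ in probability, and Grönwall's inequality finishes the proof. For uniform masks, also average over $S_t$, using $V_S=\sum_{l\in S}V_{\{l\}}$. ∎

### A.2 Proof of Theorem 2

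For each individual weight $w$, the quantity $w\,\partial_we_i$ is constant on $\Gamma$. Hence, on $\Gamma$,
$$T_S^\nu=\sum_{w\text{ in }S}\frac{C_w^\nu}{w^2},\qquad C_w^\nu=\sum_i\nu_i(w\,\partial_we_i)^2\lesssim1. \tag{8}$$
By Euler's identity and Cauchy–Schwarz, the sum of $C_w^\nu$ over any one layer is $\gtrsim1$, uniformly in $\nu$.

Also $C_w^\mu>0$ for every $w$. Otherwise, Assumption 2 would make the coordinate direction of $w$ tangent to $\Gamma$. This is impossible, because rescaling preserves the product of the weights along each input–output path.

**Step 1: the flow of $V_S$.** An infinitesimal rescaling $Z(x)$ is a tangent field that is diagonal and linear in $x$. Along $\dot x=V_S$, it therefore satisfies
$$\frac{d}{ds}\langle x,Z\rangle=2\langle V_S,Z\rangle=-\langle\nabla T_S,Z\rangle .$$
At the least-norm point, every hidden unit has equal incoming and outgoing norms, and so all layers have equal norms. For the flow from $\bar x_R$, we obtain three facts.

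- Units not adjacent to a layer in $S$ remain balanced.
- The layers outside $S$ keep a common norm $\omega$.
- For $Z=x^S-qx^{S^c}$, we have $\langle V_S,Z\rangle=T_S$. Thus $\beta=\langle x,Z\rangle=\|x^S\|^2-k\omega^2$ satisfies $\dot\beta=2T_S$.

For this last field, $\|Z\|^2=\beta+k(1+q)\omega^2$. Cauchy–Schwarz gives $\dot T_S=-2\|V_S\|^2\le-2T_S^2/\|Z\|^2$. Therefore
$$\frac{d}{ds}\log(\beta T_S)\le\dot\beta\Big(\frac1\beta-\frac1{\|Z\|^2}\Big)\le k(1+q)\,\omega^2\frac{\dot\beta}{\beta^2}.$$
Initially $\beta\asymp R^2$ and $T_S\asymp R^{-2}$. As long as $\omega\le1$, integration gives $\beta T_S\lesssim1$. By (8), each weight in $S$ then satisfies $w^2\gtrsim\beta$. Since also $w^2\le\beta+k$, we have $w^2\asymp\beta$.

It follows that $\theta$ has bounded oscillation on every level of units adjacent to a layer in $S$. On any other hidden level, balance gives
$$e^{2\theta_u}\sum_{u'}e^{-2\theta_{u'}}\asymp e^{-2\theta_u}\sum_{u''}e^{2\theta_{u''}},$$
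where the sums run over the preceding and following levels. So $\theta$ has bounded oscillation there too, and the weights within each layer are comparable.

Invariance of a path product now gives $\beta^{k/2}\omega^{L-k}\asymp1$, that is, $\omega\asymp\beta^{-q/2}$. For large $R$ this is below $1/2$, so the condition $\omega\le1$ never fails. From $\dot\beta=2T_S\asymp1/\beta$ and (8), we conclude that
$$\beta\asymp(R^4+s)^{1/2},\qquad T_S\asymp\beta^{-1},\qquad T\asymp\beta^{q}. \tag{9}$$
The flow stays in a compact set on bounded time intervals, so it exists for all $s$.

**Step 2: the selected layers move most.** Fix $\nu$ and a point of this flow. Put $\rho=\sqrt\beta$ and $V=V_S^\nu$. By (8), every tangent vector $Y$ satisfies
$$\langle V,Y\rangle=\sum_{w\text{ in }S}C_w^\nu\,Y_w/w^3. \tag{10}$$
Taking $Y=V$ gives $\|V\|\lesssim\rho^{-3}$.

Write $V_w=w(a_u-a_{u'})$, with $a=0$ on inputs and on the output. On the units of each maximal run of consecutive layers in $S$, the oscillation of $a$ is $\lesssim\rho^{-4}$. Subtract a constant on each run so that all its values are $\lesssim\rho^{-4}$ in size. Choose this constant to be zero if the run contains the inputs or the output. Set $a=0$ on all remaining units.

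The modified values define a tangent vector $Y$ with $Y^S=V^S$ and $\|Y^{S^c}\|\lesssim\omega\rho^{-4}$. Equation (10) gives $\langle V,Y\rangle=\|V\|^2$, so $\|V\|\le\|Y\|$. Hence
$$\|V^{S^c}\|\lesssim\omega\rho^{-4}.$$

Next take $Y=x^l-x^{l'}$ with $l\in S$ and $l'\notin S$. Then $\langle V,Y\rangle=T_{\{l\}}^\nu\gtrsim\rho^{-2}$, while layer $l'$ contributes only $O(\omega^2\rho^{-4})$. Thus $\|V^l\|\gtrsim\rho^{-3}$. For large $R$, uniformly in $\nu$,
$$\min_{l\in S}\|V^l\|-\max_{l\notin S}\|V^l\|\gtrsim\rho^{-3}. \tag{11}$$

**Step 3: closing the loop.** On $[0,s^*]$, the gap in (11) is bounded below. By (3), the second term of (4) is bounded independently of $\Lambda$. For large $\Lambda$, a round with mask $S$ that starts within $o(1)$ of the flow therefore selects $S$ again. By Lemma 6, with probability tending to one there is no first round $t\le s^*/\delta$ with $S_t\ne S$. The rates follow from (9). ∎

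### A.3 Proof of Theorem 3

We use superscripts $W$ and $v$ for the two layers. Put $P_j=\|w_j\|^2$ and $Q_j=v_j^2$, and let $I_{ij}$ indicate that unit $j$ is active on sample $i$. Every sample has an active unit because $y_i\ne0$.

**Step 1: identifiability.** For any vector $z$,
$$\langle g_i,z\rangle=\sum_jI_{ij}\langle\xi_i,\phi_j\rangle,\qquad \phi_j=v_jz_j^W+z_j^vw_j .$$
The map $z\mapsto\phi$ is onto, and its kernel is the tangent space. Assumption 2 therefore gives, for each client,
$$\mathbb E_{i\sim\mathcal D}|\langle g_i,z\rangle|\gtrsim\|\phi\|. \tag{12}$$
The constant is uniform on $\Gamma$ because the $I_{ij}$ are fixed. In particular, the inputs that activate any given unit span the input space.

**Step 2: the flow.** On $\Gamma$, we have $T_{\{1\}}^\nu=\sum_j\alpha_j^\nu Q_j$ and $T_{\{2\}}^\nu=\sum_j\tilde\alpha_j^\nu P_j$, where
$$\alpha_j^\nu=\sum_i\nu_iI_{ij}\|\xi_i\|^2,\qquad 
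\tilde\alpha_j^\nu=\sum_i\nu_iI_{ij}\big\langle\xi_i,w_j/\|w_j\|\big\rangle^2 .$$
These coefficients and the products $P_jQ_j$ are constant on $\Gamma$. The flattest minimizer thus satisfies $\alpha_jQ_j=\tilde\alpha_jP_j$. In input dimension at least two, Step 1 gives $\alpha_j>\tilde\alpha_j$, and so $P_j>Q_j$. This proves the first claim.

The vectors $Z_j=(w_j,-v_j)$, each supported on one unit, form an orthogonal basis of the tangent space. In this basis,
$$V_{\{1\}}^\nu=\sum_j\frac{\alpha_j^\nu Q_j}{P_j+Q_j}Z_j,\qquad 
V_{\{2\}}^\nu=-\sum_j\frac{\tilde\alpha_j^\nu P_j}{P_j+Q_j}Z_j .$$
Along the flow of $V_{\{1\}}$ from $\bar x$, we get $\frac d{ds}(P_j-Q_j)=2\alpha_jQ_j$. With $\rho=(1+s)^{1/4}$, it follows that
$$P_j\asymp\rho^2,\qquad Q_j\asymp\rho^{-2},\qquad \|V_{\{1\}}^\nu\|\asymp\rho^{-3}, \tag{13}$$
uniformly in $\nu$. Each ratio $P_j/Q_j$ increases from a value above one. Hence there is a fixed $\vartheta<1/\sqrt2$ such that $\|Y^v\|\le\vartheta\|Y\|$ for every tangent vector $Y$ at points near the flow.

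**Step 3: the bounce in the output layer.** Consider a round with mask $\{1\}$ that starts within $o(1)$ of the flow. By (13), $c_i=\|g_i^W\|\asymp1/\rho$ and $\|g_i\|\asymp\rho$. Thus $B_{\{1\}}\lesssim1$.

A normal vector satisfies $\langle w_j,z_j^W\rangle=v_jz_j^v$. For such a vector,
$$\|\phi_j\|^2=Q_j\|z_j^W\|^2+(P_j+2Q_j)(z_j^v)^2 .$$
Equation (12) now gives $\gamma_{\{1\}}\gtrsim\rho^{-2}$. By Lemma 1, $\|z\|\lesssim\rho^2\lambda$ in the second half of the round.

The component $z^v$ obeys a better bound. By (6),
$$\chi\langle g_i^v,z^v\rangle\ge|\langle g_i^v,z^v\rangle|-2\|g_i^W\|\|z\|-o(\|z\|).$$
Applying (12) to $(0,z^v)$ gives $\mathbb E|\langle g_i^v,z^v\rangle|\gtrsim\rho\|z^v\|$. Multiplying by $c_i$ and averaging, we obtain
$$\mathbb E\big[c_i\chi\langle g_i^v,z^v\rangle\big]\ge c\|z^v\|-C\lambda$$
with constants independent of $\rho$.

By (5) and (7), $\|z^v\|$ has increments $\lesssim1$, and its mean increment is at most $-c/2$ above a constant multiple of $\lambda$. Apply Lemma 5 to the second half of the round, stopping if the bound on $\|z\|$ fails. After averaging over clients,
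$$\|z_{t+1}^v\|\lesssim\lambda \tag{14}$$
with probability $1-O(\varepsilon^3)$. In round 0 we have $\rho=1$, so (14) follows directly from (3) for either mask. In that round, $\|V_{S_0}^{\nu_0}\|\gtrsim1$ as well.

**Step 4: closing the loop.** Let $U=\Delta x_{t+1}/(\varepsilon\lambda)$ and $V=V_{S_t}^{\nu_t}(p_t)$. The second term of (4) is normal at $p_t$ up to $o(1)$. With (14), this gives
$$\|U\|\ge\Lambda\|V\|-o(1),\qquad \|U^v\|\le\vartheta\Lambda\|V\|+C .$$
Layer 1 is selected whenever $\|U^v\|<\|U\|/\sqrt2$. By (13), this holds as long as $\Lambda\rho^{-3}$ exceeds a fixed constant. That condition covers all $s\le c_0\Lambda^{4/3}$ when $\Lambda\ge\Lambda_0$. Lemma 6 and a union bound for (14) exclude a first change of mask. The rates follow from (13). ∎

### A.4 Proof of Theorem 4

Here the dynamics are deterministic. Pass to a subsequence on which $\tau$ has constant parity. Put $g=(v,w)$ and write $x=p+\varepsilon\zeta g(p)$. For mask 1, set $c=v$ and $b=(0,v)$. For mask 2, set $c=w$ and $b=(w,0)$.

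**Step 1: an arithmetic formula for the update.** With $e=wv-1$, step (1) is exactly
$$x^+-x=-\varepsilon\chi cg-\eta r^2b-\eta e\,(g+r\chi b/c). \tag{15}$$
Work in a compact part of $\Gamma$. For bounded $\zeta$, we have $\chi=\operatorname{sign}\zeta$, and the derivation of (5) applies with $\lambda$ replaced by 1. It gives $\zeta^+=\zeta-\chi c+o(1)$. So $\zeta$ stays bounded, and since $\tau\to\infty$, every round ends with
$$|\zeta|\le c+o(1). \tag{16}$$

By (5), $x$ varies by $O(\varepsilon)$ within a round. Summing (15) and using $\tau\eta\to0$ gives
$$\Delta x/\varepsilon=Ncg-\kappa b+o(1), \tag{17}$$
where $N=-\sum\chi$ is a bounded integer with the parity of $\tau$.

Also by (5), the quantity $\beta=w^2-v^2$, evaluated at $p$, changes by $\delta(2v^2+o(1))$ under mask 1 and by $-\delta(2w^2+o(1))$ under mask 2. Thus, in a region where $w>v$ and mask 1 is never used twice in a row, every limit satisfies
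$$\dot\beta\le-\beta. \tag{18}$$

**Step 2: part 1.** Under mask 1, (17) reads $\Delta x/\varepsilon=v\,(Nv,\ Nw-\kappa)+o(1)$. If $w-v>\kappa$, then for every integer $N$,
$$|Nw-\kappa|-|N|v\ge\min\{\kappa,\ w-v-\kappa\}>0 .$$
So mask 2 follows mask 1, and (18) applies. The case $v-w>\kappa$ is symmetric.

This confines the paths to a compact set. Their increments are $O(\delta)$, so subsequential limits exist by Arzelà–Ascoli. Each limit has $\limsup|w-v|\le\kappa$. Part 1 follows from $T=2+(w-v)^2$.

**Step 3: the climb.** By symmetry, assume $\bar w>\bar v$. Put
$$\psi=\frac{\kappa}{wT},\qquad G=\psi\,\frac{w-v}{w+v}.$$
The function $\psi$ is decreasing for $w\ge1$. Splitting (17) into tangent and normal parts gives, up to $o(1)$,
$$\begin{aligned}
\text{mask 1:}&\quad \Delta x/\varepsilon=\psi v\,(w,-v)+\Delta\zeta\,(v,w),&\quad \Delta\zeta&=v(N-\psi w^2),\\
\text{mask 2:}&\quad \Delta x/\varepsilon=-\psi w^3(w,-v)+\Delta\zeta\,(v,w),&\quad \Delta\zeta&=w(N-\psi).
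\end{aligned}\tag{19}$$
By the triangle inequality, layer 1 is selected after mask 1 if $|\Delta\zeta|<Gv$, and after mask 2 if $|\Delta\zeta|<Gw^3$. These inequalities will always hold with a fixed margin when we use them.

Choose $w_-$ so that $\psi(w_-)\in\{5,6\}$ has the parity of $\tau$. For large $\kappa$, we have $G>4$ on $[\bar w,w_-]$ and $G(\bar w)>2\bar w^2$.

After the first round, (16) gives $|\Delta\zeta|\le2w+o(1)$. Near $\bar w$, layer 1 is therefore selected after either mask. A mask-1 round that follows another has $|\Delta\zeta|\le2v+o(1)<Gv$. Hence mask 1 persists, and $w$ passes $w_-$ in finite slow time.

**Step 4: a lower barrier.** Consider a sufficiently small neighborhood of $w_-$, entered with any history. There mask 2 is always followed by mask 1, since $2w<Gw^3$. So a mask-1 round occurs within two rounds, and it ends with $|\zeta|\le v+o(1)$.

If the next round also uses mask 1, that mask persists as in Step 3. Suppose instead that it uses mask 2. By (19) and the choice of parity, $\Delta\zeta$ is within $v/2$ of an even multiple of $w$. By (16), $|\Delta\zeta|\le w+v+o(1)$. Since $w/v$ is large, that multiple is zero, and so $|\Delta\zeta|\le v/2$. The following round uses mask 1 and has $|\Delta\zeta|\le5v/2+o(1)<Gv$, so mask 1 again persists.

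Thus mask 1 locks in after a bounded number of rounds in this neighborhood. No limit can cross $w_-$ downward.

**Step 5: an upper barrier.** As $\psi$ ranges over $[1/3,1/2]$, the quantity $\psi w^2\sim\psi^{1/3}\kappa^{2/3}$ covers an interval whose length tends to infinity with $\kappa$. Choose $w_+$ in this range so that $\psi w^2$ is an integer with parity opposite to that of $\tau$.

Near $w_+$, (19) gives $|\Delta\zeta|\ge0.9v$ in every mask-1 round. The second coordinate of $\Delta x/\varepsilon$ then exceeds the first in absolute value by at least
$$0.9v(w-v)-\psi v(w+v)-o(1),$$
which is positive for large $\kappa$. Mask 1 is never repeated there, so (18) prevents an upward crossing of $w_+$.

Every limit therefore eventually stays in $[w_-,w_+]$. On this interval, $\psi\in[1/3,6]$ and $T\sim(\kappa/\psi)^{2/3}$ uniformly as $\kappa\to\infty$. This proves part 2. ∎
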